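# A Rotation Argument for the Facets of the Multi-Layer Crossing Polytope

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the facet results that Jünger, Lee, Mutzel and Odenthal announced for the 2-layer crossing polytope, with one necessary correction. Their inequality on pairs of edges at odd distance in a cycle $C$ defines a facet if and only if $|C|\in\{4,6\}$. In general it is a sum of $\lfloor |C|/4\rfloor$ inequalities, each of which we prove to be facet-defining. All their other facet statements are proved in full. The cycle and claw facets come from a single argument, in which the nodes are placed in the plane and projected onto a rotating line. The results hold for proper layered graphs with any number of layers, provided that the cycle, claw or path in question lies in two consecutive layers.

**Keywords:** Crossing minimization, linear ordering polytope, facets, circular sequences

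## 1 Introduction

A *drawing* of a layered graph assigns a left-to-right order to each layer, and the *multi-layer crossing minimization problem* asks for a drawing with as few crossings as possible. Already for two layers, certain subgraphs force crossings. A cycle with $2n$ edges forces $n-1$ of them, and a 3-claw, the tree with three legs of length two, forces one (Harary and Schwenk, 1972).

Jünger, Lee, Mutzel and Odenthal (1997), cited below as [JLMO], associated a polytope $\mathcal P_{\mathcal{CROSS}}(G)$ with a 2-layered graph $G$. Their main result is the list of facets in their Theorems 2–5 and 9–12. It says that the polytope has full dimension, and that facets arise from upper bounds, linear ordering facets, the constraints of the integer program, cycles (in two ways), 3-claws and dome paths. Their method is to exhibit as many affinely independent vectors as there are variables. They outline this for Theorems 2–4 and leave out the other proofs. We know of no later publication that supplies them.

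In this paper we prove the whole list, except for a part that is false: the inequality of [JLMO, Theorem 10] does not define a facet when the cycle has eight or more edges. Theorem 5 gives the facets that replace it, and Corollary 6 settles the original statement for every cycle length.

The proof rests on two lemmas. The first removes the variables that an inequality does not involve, by comparing tight drawings that differ on one pair of nodes. The second obtains all the drawings needed for a cycle or a claw from one picture: a half circle, a regular polygon or a triangle. There is no induction, and no case distinction on how the rest of the graph is attached. The largest rank computation has five vectors.

Several ingredients are borrowed. Comparing orders that differ by an adjacent transposition is standard for the linear ordering polytope (see Grötschel et al., 1985). The auxiliary graph of Section 2 is the *vertex-exchange graph* of Healy and Kuusik (1999, 2004), who used its cycles to detect unavoidable crossings. The parity argument involved also underlies the cycle inequalities of the cut polytope (Barahona and Mahjoub, 1986), and Buchheim et al. (2010) relate that polytope to crossing minimization. The orders obtained by projecting points onto a rotating line are the *circular sequences* studied by Goodman and Pollack (1980). Our contribution is to use such a sequence as a certificate for a facet.

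## 2 The Integer Programming Formulation

Let $G=(V,E)$ be a simple graph with layers $V_1,\dots,V_p$, where $p\ge2$ and every edge joins consecutive layers. A *pair* is a set of two nodes of one layer, and an *arc* is a pair with an orientation. The arc $q=(u,v)$ is *forward* in a drawing if $u$ precedes $v$, and *backward* otherwise. The variable $x_q=x_{uv}$ indicates that $q$ is forward. We keep one coordinate for each pair and read $x_{vu}$ as $1-x_{uv}$. The choice of orientation amounts to an affine change of coordinates.

Any two disjoint edges $e=uv$ and $f=u'v'$, with $u,u'$ in one layer and $v,v'$ in another, have a *crossing variable* $c=c(e,f)=c(f,e)$. We say that $c$ *links* the arcs $q=(u,u')$ and $q'=(v,v')$. It also links their reverses. The two edges cross precisely when one of $q,q'$ is forward and the other is backward, which gives the constraints

$$c\ge x_q-x_{q'},\qquad c\ge x_{q'}-x_q. \tag{1}$$

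These are inequalities (8) and (9) of [JLMO]. Let $\mathcal P=\mathcal P_{\mathcal{CROSS}}(G)$ be the convex hull of the 0/1 vectors $(x,c)$ in which $x$ describes a drawing and (1) holds. For $p=2$ this is the polytope of [JLMO].

We identify a drawing with the vector that records its orders and its actual crossings. The remaining vertices of $\mathcal P$ arise from drawings by raising crossing variables from 0 to 1.

The vertex-exchange graph $H$ has the pairs as its nodes and the crossing variables as its edges. The variable $c(uv,u'v')$ joins $\{u,u'\}$ to $\{v,v'\}$, so its ends lie in different layers. Two parallel edges of $H$ count as a cycle. If two drawings disagree on the order of just one pair, then their crossing variables differ exactly on the edges of $H$ at that pair.

## 3 Polyhedral Study

Consider a valid inequality for $\mathcal P$. Let $F$ be its face, and let $S$ be the set of crossing variables that occur in it. A drawing is *tight* if it lies in $F$. A pair is *exchangeable* if there are two tight drawings that disagree on this pair and on no other.

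Throughout this section,

$$\alpha^Tx+\gamma^Tc=\delta \tag{2}$$

denotes an arbitrary equation that holds on $F$. In a full-dimensional polytope, a nonempty proper face is a facet if and only if such an equation is unique up to a scalar.

**Lemma 1 (Exchange).** *Suppose that every edge of $H$ has an exchangeable end. Then $\gamma$ vanishes outside $S$, and $\alpha$ vanishes on every exchangeable pair that is not an end of an edge in $S$.*

*Proof.* Take a crossing variable outside $S$ and exchange one of its ends. The variable is 0 in one of the two tight drawings. Raising it to 1 gives another point of $F$, so its coefficient in (2) is zero.

Now exchange a pair that $S$ does not meet. The only variables that change are its ordering variable and crossing variables outside $S$. Hence the ordering variable has coefficient zero. □

The hypothesis holds in particular if all pairs outside one layer are exchangeable.

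**Theorem 1 (cf. [JLMO, Theorems 2 and 3]).** *The polytope $\mathcal P$ has full dimension. For each crossing variable $c_0$, the inequality $c_0\le1$ defines a facet and $c_0\ge0$ is redundant.*

*Proof.* For the inequality $0\ge0$, every pair is exchangeable and $S=\emptyset$. By Lemma 1, only the trivial equation holds on $\mathcal P$.

The face $c_0=1$ contains $(x,\mathbf 1)$ for all orders $x$, so adjacent transpositions give $\alpha=0$. For a suitable $x$, any one other crossing variable can be lowered to 0, so its coefficient is zero too. Thus the face is a facet. Finally, the two inequalities (1) for $c_0$ add up to $2c_0\ge0$. □

**Theorem 2 (cf. [JLMO, Theorem 4]).** *An inequality that defines a facet of the linear ordering polytope of a layer $V_r$ also defines a facet of $\mathcal P$.*

*Proof.* The inequality is valid, and tightness depends only on the order of $V_r$. So all pairs outside $V_r$ are exchangeable. By Lemma 1, equation (2) involves only the ordering variables of $V_r$, and it therefore holds on the given facet of the linear ordering polytope. That polytope has full dimension, being a coordinate projection of $\mathcal P$. Hence (2) is unique up to a scalar. □

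**Theorem 3 (cf. [JLMO, Theorem 5]).** *The inequalities (1) define facets of $\mathcal P$.*

*Proof.* By symmetry, consider $c\ge x_q-x_{q'}$. Every drawing with $x_q=1$ is tight, and so is every drawing with $x_{q'}=0$. Since $q$ and $q'$ lie in different layers, all pairs are exchangeable. By Lemma 1, equation (2) involves only $(x_q,x_{q'},c)$. On $F$ this triple takes the affinely independent values $(0,0,0)$, $(1,0,1)$ and $(1,1,0)$, which determine (2) up to a scalar. □

We come to cycles and claws. A *ring* is a cyclic sequence of arcs $q_t$, $t\in\mathbb Z_N$, with the following two properties:

- consecutive arcs $q_t,q_{t+1}$ are linked, by a variable that we call $c_t$;
- the resulting closed walk in $H$ goes $\mu$ times around a cycle, where $\mu\in\{1,2\}$.

Given points $z_v\in\mathbb R^2$ for the nodes, not necessarily distinct, the *vector* of an arc $(u,v)$ is $z_v-z_u$.

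**Lemma 2 (Rotation).** *Let $S$ be the set of variables of a ring. Suppose that*

*(a) some arcs of the ring form a directed cycle (an arc and its reverse suffice), and*

*(b) the nodes can be placed so that the vectors of $q_0,\dots,q_{N-1}$ are nonzero, have distinct directions, and occur in this cyclic order around the origin.*

*Then $\sum_{c\in S}c\ge 2/\mu$ defines a facet of $\mathcal P$.*

*Proof.* In a drawing, $\mu\sum_{c\in S}c=\sum_t c_t$ counts the changes between forward and backward along the ring. By (a), both kinds of arc occur, so there are at least two changes. This proves validity.

Place the nodes as in (b), with the nodes outside the ring placed arbitrarily. Perturb the points so that all arcs have nonzero vectors and arcs on different pairs have nonparallel vectors. A small perturbation preserves (b).

For a direction $\theta$ orthogonal to none of these vectors, order each layer by $\langle\theta,z_v\rangle$. An arc is then forward exactly when its vector lies in the open half-plane $\langle\theta,\cdot\rangle>0$. By (b), the forward arcs form an interval of the ring, so the drawing is tight. A direction orthogonal to the vector of a given pair is orthogonal to that of no other pair. Turning it slightly to either side gives two tight drawings that disagree on this pair alone. Thus *every pair is exchangeable*.

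By Lemma 1, equation (2) involves only the edges and nodes of the cycle $S$ in $H$. Let $q$ be a pair on this cycle, and let $c,c'$ be the two edges of $S$ at $q$. Exchanging $q$ changes $c$ and $c'$ and no other variable of $S$. Both drawings are tight, so one of $c,c'$ rises and the other falls. Therefore

$$\gamma_c-\gamma_{c'}=\varepsilon\alpha_q\qquad\text{for some }\varepsilon\in\{1,-1\}.$$

Reverse all layers in both drawings. The crossings stay the same, while the change in $x_q$ takes the opposite sign. So also $\gamma_c-\gamma_{c'}=-\varepsilon\alpha_q$. It follows that $\alpha_q=0$ and $\gamma_c=\gamma_{c'}$. Going around the cycle, we find that $\alpha=0$ and that $\gamma$ is constant on $S$. □

In the next three statements, $C$ is a cycle of $G$ that lies in two consecutive layers. It may have chords. Its nodes are $0,1,\dots,2n-1$, read modulo $2n$, where $n\ge2$. Its edges are $e_t=\{t,t+1\}$, and any edge may be chosen as $e_0$.

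**Theorem 4 (cf. [JLMO, Theorem 9]).** *A facet of $\mathcal P$ is defined by*

$$\sum_{t=2}^{2n-2}c(e_0,e_t)+c(e_1,e_{2n-1})\ge1.$$

*Proof.* Take the arcs

$$(0,2),\ (1,3),\ (0,4),\ (1,5),\ \dots,\ (0,2n-2),\ (1,2n-1),$$

followed by their reverses in the same order. The displayed arcs lie on distinct pairs. They are linked in turn by $c(e_0,e_2),\dots,c(e_0,e_{2n-2})$, and $c(e_1,e_{2n-1})$ links the last of them to $(2,0)$. So this is a ring with $\mu=2$, and (a) holds.

For (b), put the nodes 0 and 1 at the origin, and put $2,\dots,2n-1$ in order on an open half of the unit circle. The vectors are then $z_2,\dots,z_{2n-1},-z_2,\dots,-z_{2n-1}$. □

**Theorem 5.** *For each integer $d$ with $1\le d\le n/2$, a facet of $\mathcal P$ is defined by*

$$\sum_{t=0}^{2n-1}c(e_t,e_{t+2d})\ge2\quad\text{if }2d<n,\qquad\qquad \sum_{t=0}^{n-1}c(e_t,e_{t+n})\ge1\quad\text{if }2d=n. \tag{3}$$

*Proof.* Let $q_t=(t,t+2d)$ for $t\in\mathbb Z_{2n}$. The variable $c(e_t,e_{t+2d})$ links $q_t$ to $q_{t+1}$. If $2d<n$, these arcs lie on distinct pairs and form a ring with $\mu=1$. If $2d=n$, the first $n$ lie on distinct pairs and $q_{t+n}$ is the reverse of $q_t$, so they form a ring with $\mu=2$. The arcs $q_0,q_{2d},q_{4d},\dots$ close up to a directed cycle, which gives (a).

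For (b), use the regular polygon $z_t=\zeta^t$ in the complex plane, where $\zeta=\exp(\pi\mathrm i/n)$. The vector of $q_t$ is $\zeta^t(\zeta^{2d}-1)$. □

Theorem 10 of [JLMO] concerns the pairs of edges separated by an odd number of edges of $C$. It asserts that

$$\sum_{\substack{0\le s<t<2n\\ t-s\text{ even}}}c(e_s,e_t)\ge n-1 \tag{4}$$

always defines a facet. The correct statement is as follows.

**Corollary 6.** *Inequality (4) is valid for $\mathcal P$. It defines a facet if and only if $|C|\in\{4,6\}$.*

*Proof.* Each variable of (4) occurs in exactly one of the $\lfloor n/2\rfloor$ inequalities (3), and their right-hand sides add up to $n-1$. So (4) is their sum. For $n=2,3$ there is only one summand, and Theorem 5 applies.

For $n\ge4$ there are at least two summands, with disjoint supports. Equality in (4) forces equality in each of them, so the face has codimension at least two. □

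The smallest counterexample is the 8-cycle, for which (4) is the sum of

$$\sum_{t=0}^{7}c(e_t,e_{t+2})\ge2\qquad\text{and}\qquad\sum_{t=0}^{3}c(e_t,e_{t+4})\ge1.$$

A *$k$-claw* is a subgraph in two consecutive layers with distinct nodes $r,a_1,\dots,a_k,b_1,\dots,b_k$ and edges $ra_j$ and $a_jb_j$ for $1\le j\le k$.

**Theorem 7 (cf. [JLMO, Theorem 11]).** *For every 3-claw in $G$, a facet of $\mathcal P$ is defined by*

$$\sum_{i\ne j}c(ra_i,a_jb_j)\ge1.$$

*Proof.* Put $r$ at the origin. For $j=1,2,3$, put both $a_j$ and $b_j$ on the unit circle at angle $-120^\circ j$. Take the following six arcs, followed by their reverses in the same order.

| Arc | Direction of its vector | Link to the next arc |
|---|---|---|
| $(a_1,a_2)$ | $90^\circ$ | $c(ra_1,a_2b_2)$ |
| $(r,b_2)$ | $120^\circ$ | $c(ra_3,a_2b_2)$ |
| $(a_3,a_2)$ | $150^\circ$ | $c(ra_2,a_3b_3)$ |
| $(b_3,r)$ | $180^\circ$ | $c(ra_1,a_3b_3)$ |
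| $(a_3,a_1)$ | $210^\circ$ | $c(ra_3,a_1b_1)$ |
| $(r,b_1)$ | $240^\circ$ | $c(ra_2,a_1b_1)$ |

This is a ring with $\mu=2$ that satisfies (a) and (b). □

The valid inequalities of [JLMO, Theorem 8] need little more. By (4), a cycle of length $2n$ in two layers has at least $n-1$ crossings. In a $k$-claw, the edge $a_jb_j$ crosses all edges $ra_i$ with $a_i$ on one side of $a_j$. So the number of crossings is at least

$$\sum_{h=0}^{k-1}\min(h,k-1-h)=\left\lfloor (k-1)^2/4\right\rfloor.$$

The last class comes from *dome paths*, that is, paths $k,i,l,j,m$ in two consecutive layers.

**Theorem 8 (cf. [JLMO, Theorem 12]).** *For every dome path $k,i,l,j,m$ in $G$, a facet of $\mathcal P$ is defined by*

$$c(ik,jl)+c(il,jm)\ge x_{kl}+x_{lm}-2x_{km}. \tag{5}$$

No order is assumed among the indices $k,l,m$. Their six possible orders give the six inequalities of [JLMO], after the substitution $x_{vu}=1-x_{uv}$.

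*Proof.* Write $c=c(ik,jl)$ and $c'=c(il,jm)$. In a drawing, $c=|x_{kl}-x_{ij}|$ and $c'=|x_{lm}-x_{ij}|$. If $x_{kl}=x_{lm}$, the right-hand side of (5) is 0 by transitivity. Otherwise it is at most $1=c+c'$. So (5) is valid. All drawings of the following six types are tight.

| Row | Order of $k,l,m$ | $x_{kl}$ | $x_{lm}$ | $x_{km}$ | $x_{ij}$ | $c$ | $c'$ |
|---|---|---|---|---|---|---|---|
| 1 | $m,l,k$ | 0 | 0 | 0 | 0 | 0 | 0 |
| 2 | $m,k,l$ | 1 | 0 | 0 | 0 | 1 | 0 |
| 3 | $m,k,l$ | 1 | 0 | 0 | 1 | 0 | 1 |
| 4 | $l,m,k$ | 0 | 1 | 0 | 0 | 0 | 1 |
| 5 | $l,m,k$ | 0 | 1 | 0 | 1 | 1 | 0 |
| 6 | $k,l,m$ | 1 | 1 | 1 | 1 | 0 | 0 |

Rows 2 and 3 show that $\{i,j\}$ is exchangeable. So is every pair with a node outside the path, since that node can be moved anywhere without affecting tightness. By Lemma 1, equation (2) involves only the six variables of the table.

It remains to see that the rows are affinely independent. Row 1 is zero. In a vanishing linear combination of the other rows, with coefficients $\lambda_2,\dots,\lambda_6$, the column $x_{km}$ gives $\lambda_6=0$. The columns $c$, $x_{ij}$ and $x_{lm}$ then give $\lambda_2=\lambda_3=\lambda_4=-\lambda_5$, and the column $x_{kl}$ gives $\lambda_2+\lambda_3=0$. All coefficients vanish, so (2) is unique up to a scalar. □

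## 4 A Consequence for Separation Procedures

The separation heuristic of [JLMO] searches for cycles and tests inequality (4) on each of them. By Theorem 5 and Corollary 6, one can test the inequalities (3) instead. Together they contain exactly the terms of (4), so evaluating them takes the same order of time. A point that violates (4) violates at least one of them, and every cut obtained in this way defines a facet. We have not measured the effect on a branch-and-cut algorithm.

## References

Barahona, F., Mahjoub, A.R.: On the cut polytope. Mathematical Programming **36** (1986) 157–173.

Buchheim, C., Wiegele, A., Zheng, L.: Exact algorithms for the quadratic linear ordering problem. INFORMS Journal on Computing **22** (2010) 168–177.

Goodman, J.E., Pollack, R.: On the combinatorial classification of nondegenerate configurations in the plane. Journal of Combinatorial Theory, Series A **29** (1980) 220–235.

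Grötschel, M., Jünger, M., Reinelt, G.: Facets of the linear ordering polytope. Mathematical Programming **33** (1985) 43–60.

Harary, F., Schwenk, A.: A new crossing number for bipartite graphs. Utilitas Mathematica **1** (1972) 203–209.

Healy, P., Kuusik, A.: The vertex-exchange graph: A new concept for multi-level crossing minimisation. Graph Drawing '99, Lecture Notes in Computer Science 1731 (1999) 205–216.

Healy, P., Kuusik, A.: Algorithms for multi-level graph planarity testing and layout. Theoretical Computer Science **320** (2004) 331–344.

[JLMO] Jünger, M., Lee, E.K., Mutzel, P., Odenthal, T.: A polyhedral approach to the multi-layer crossing minimization problem. Graph Drawing '97, Lecture Notes in Computer Science 1353 (1997). Theorem numbers refer to Report No. 97.299, Universität zu Köln.
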